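# IDENTIFICATION OF A DRIFT FROM THE STATIONARY DENSITY UNDER WHITE PLUS COLOURED NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider gradient systems driven by a Brownian motion and by an independent stationary disturbance, both of known law.

For every nonzero ergodic Gaussian disturbance with Hölder covariance, however weak, we construct two different smooth confining drifts on the line which have exactly the same stationary density.

Suppose instead that the disturbance is a bounded function of a uniformly mixing Markov process, and that its squared amplitude times its mixing time is at most one hundredth of the white noise intensity. Then, in every dimension, the stationary density determines the drift among all dissipative gradient drifts of linear growth. Some such smallness condition is necessary.

## TABLE OF CONTENTS

0) Introduction
1) The stationary solution
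2) Identification under a bounded disturbance
3) A trap with two exits
4) Approximation of the trap by potentials
5) Non-identification under a Gaussian disturbance
6) Conclusion

## 0) Introduction

A scalar diffusion can be identified without using its increments. When the noise intensity is known, the drift is an explicit function of the stationary density, so it is enough to estimate that density and its derivative. This is the method of [Banon 1976]. Physical systems, however, are also subject to correlated disturbances, as in the linear problems of [Banon 1971]. We ask whether the principle behind the method survives them.

The model is

$$dX_t=\big(-\nabla V(X_t)+\eta_t\big)\,dt+\sigma\,dW_t,\qquad X_t\in\mathbb R^d, \tag{0-1}$$

where $W$ is a Brownian motion and $\sigma>0$. The constant $\sigma$ and the law of $\eta$ are known. Two assumptions hold throughout.

$A_1$: $V$ belongs to the class $\mathcal V$ of locally Lipschitz functions such that, for some $C$ and almost every $x$,

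$$|\nabla V(x)|\le C(1+|x|),\qquad x\cdot\nabla V(x)\ge |x|^2/C-C .$$

$A_2$: $\eta$ is a measurable stationary process, independent of $W$, and $\sup_{[0,1]}|\eta|$ has moments of all orders.

There is then a unique stationary density $p_V$. The question is whether $p_V$ determines $\nabla V$.

For white noise the answer is yes (see [Liu and Liu 2025], and [Maes, Netočný and Shergelashvili 2009] for driven diffusions). In equilibrium physics the corresponding fact underlies density functional theory ([Hohenberg and Kohn 1964], [Chayes, Chayes and Lieb 1984]). For coloured noise there is in general no formula for $p_V$, even for the Ornstein–Uhlenbeck disturbance used to model active particles ([Hänggi and Jung 1995], [Fodor et al. 2016]). For fractional noise, which our model does not include, [Panloup, Tindel and Varvenne 2020] assume that the stationary law identifies the drift parameter, and check this on examples (see also [Haress and Richard 2023]). Other methods, such as that of [Dieball et al. 2026], use increments.

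We answer the question for two classes of disturbances.

$A_3$ (bounded case): $\eta_t=f(\xi_t)$, where $|f|\le v$ and $\xi$ is a stationary càdlàg Markov process on a Polish space. At some time $\tau$, the transition probabilities of $\xi$ from any two states are at total variation distance at most $1/2$.

$A_4$ (Gaussian case): $d=1$, and $\eta$ is a continuous, centred, ergodic Gaussian process. Its covariance $R$ satisfies $R(0)>0$ and $R(0)-R(t)\le C|t|^\gamma$ for some $\gamma\in(0,2]$.

Our main result, Theorem 5-1, is that **identification fails for every disturbance satisfying $A_4$ and every $\sigma>0$**. There is a smooth $V\in\mathcal V$ which is not even but has an even stationary density. Thus $V(x)$ and $V(-x)$ cannot be distinguished. In contrast, **under $A_3$ with $v^2\tau\le\sigma^2/100$, identification holds on the whole of $\mathcal V$** (Theorem 2-1). This threshold depends neither on the dimension nor on the number and depth of the wells. We know of no earlier result of either kind for (0-1).

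The counterexample works as follows. A particle which has just climbed a long steep slope carries a large value of $\eta$. It is then held in a small trap, where this value decays. Raising the exit barrier delays the particle, so that it leaves more slowly. This can increase the density on the barrier which was raised.

Section 1 collects facts on the stationary solution, and section 2 treats the bounded case. In section 3 we establish the effect just described in a model with two parameters. In section 4 we obtain this model as a limit of (0-1), in the spirit of [Kramers 1940]. In section 5 a fixed point argument gives exact equality of the densities.

By rescaling space and time we take $\sigma^2=2$ and, under $A_4$, also $R(0)=1$. The ratio $v^2\tau/\sigma^2$ is unchanged by such rescalings.

## 1) The stationary solution

Let $S_t$ denote the time shift on paths. Given $\eta$, equation (0-1) defines a diffusion with time dependent drift. A *stationary solution* is a family of probability densities $\rho(t,\cdot)$, measurable in $\eta$, which is propagated by this diffusion and satisfies $\rho(t,\cdot)=\rho(0,\cdot)\circ S_t$. It gives the conditional law of $X_t$ in a stationary pair $(X,\eta)$. We write

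$$p(x)=p_V(x)=E\rho(0,x),\qquad m(x)=E(\eta_0\mid X_0=x)=\frac{E\,\eta_0\rho(0,x)}{p(x)} .$$

**Lemma 1-1** (existence and regularity)

(a) There is exactly one stationary solution. It is positive and continuous, $\rho(t,\cdot)$ depends only on $(\eta_s)_{s\le t}$, and $E|X_0|^2<\infty$.

(b) Let $d=1$ and $F(t,x)=\int_{-\infty}^x\rho(t,y)\,dy$. Then

$$\partial_tF=F''+(V'-\eta)F',\qquad p'=(m-V')\,p, \tag{1-1}$$

and, with an absolute constant $C$,

$$\rho(0,x)\le C\Big(1+\sup_{|y-x|\le1}|V'(y)|+\sup_{[-1,0]}|\eta|\Big). \tag{1-2}$$

Moreover, for $k\ge0$, if $V$ is locally $C^{k,1/2}$ then so is $m$.

(c) Let $d=1$. Suppose that $V_i\to V$ locally uniformly, that the primitives of $\eta^i$ converge in law to that of $\eta$, and that the bounds in $A_1$–$A_2$ are uniform. Then $p_i\to p$ and $m_i\to m$ locally uniformly. #

**Proof**

(a) Itô's formula gives

$$\tfrac{d}{dt}E(|X_t|^2\mid\eta)\le -C^{-1}E(|X_t|^2\mid\eta)+C(1+|\eta_t|^2).$$

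Start from $0$ at time $-s$, and average the conditional law at time $0$ over $s\in[0,n]$. These averages have a limit point in the narrow topology of random measures [Crauel 2002]. Since the conditional transition kernels are Feller, the limit is a stationary solution. It inherits the moment bound and the dependence on the past only.

The kernels have positive continuous densities [Aronson 1968]. The $L^1$ distance between two stationary solutions is stationary and non-increasing, hence constant. By positivity it decreases strictly unless it is zero. This proves uniqueness.

(b) The first equation is the integrated Fokker–Planck equation, and the second is its expectation. Since $0\le F\le1$, we may apply the interior $W^{1,2}_q$ estimate of [Ladyženskaja, Solonnikov and Ural'ceva 1968] on a parabolic cylinder whose radius is the reciprocal of the bracket in (1-2). This gives (1-2). It also bounds the local Hölder norms of $\rho$ by a polynomial in $\sup|\eta|$.

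For $k\ge1$, remove $\eta$ from the equation by translating $x$ by $\int\eta$, and use the interior Schauder estimates on the same cylinders. The bounds are again polynomial in $\sup|\eta|$, so we may take expectations.

(c) These estimates make $(\int\eta^i,F_i,\rho_i)$ tight for locally uniform convergence. Any limit is stationary and solves (1-1), because the coefficients converge weakly while $\rho_i$ converges locally uniformly. No mass is lost, by the moment bound. The conditional expectation of the limit given $\eta$ is therefore the stationary solution. Uniform integrability and equicontinuity give the convergence of $p_i$ and $p_im_i$. #

## 2) Identification under a bounded disturbance

**Theorem 2-1** (uniqueness of the drift)

Assume $A_3$ with $v^2\tau\le\sigma^2/100$, and let $d\ge1$. If $V,\tilde V\in\mathcal V$ and $p_V=p_{\tilde V}$, then $\nabla V=\nabla\tilde V$ almost everywhere. #

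**Proof**

With our normalization $v^2\tau\le1/50$. Let $p$ be the common density, and put $g=\nabla V-\nabla\tilde V$ and $G=\int|g|^2p<\infty$. Subtracting the two stationary equations gives

$$\int(g+\tilde m-m)\cdot\nabla\varphi\;p=0$$

for Lipschitz $\varphi$ of compact support. Truncate $V-\tilde V$, multiply it by a slowly varying cutoff, and use the result as $\varphi$. Removing first the cutoff and then the truncation, we obtain

$$G\le\int|\tilde m-m|^2p. \tag{2-1}$$

We shall bound the right side by $48v^2\tau G$.

Toss a fair coin $\epsilon\in\{0,1\}$. Run the stationary Markov process $Y=(X,\xi)$ with potential $V$ if $\epsilon=0$, and with $\tilde V$ if $\epsilon=1$. Put

$$\pi_t=P(\epsilon=1\mid Y_s,\ 0\le s\le t),\qquad \pi_0=\pi(Y_0).$$

The filtering equation [Liptser and Shiryaev 1977] is $d\pi_t=2^{-1/2}\pi_t(1-\pi_t)\,g(X_t)\cdot d\bar W_t$, where $\bar W$ is a Brownian motion. Hence $E(\pi_\tau-\pi_0)^2\le\tau G/32$.

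By stationarity, $E(\pi_\tau\mid Y_\tau)=\pi(Y_\tau)$, and this variable has the law of $\pi_0$. Therefore

$$E\big(\pi_\tau-\pi(Y_\tau)\big)^2=E\pi_\tau^2-E\pi_0^2=E(\pi_\tau-\pi_0)^2 .$$

The triangle inequality now gives

$$E\big(\pi(Y_\tau)-\pi(Y_0)\big)^2\le\tau G/8. \tag{2-2}$$

Given $X_0$, draw $(\epsilon',\xi_0')$ as a conditionally independent copy of $(\epsilon,\xi_0)$. Put $Y_0'=(X_0,\xi_0')$ and $\Delta=|\pi(Y_0)-\pi(Y_0')|\le1$. Let $P^0,P^1$ be the two transition kernels at time $\tau$.

By Girsanov's formula and Pinsker's inequality, deleting $\eta$ from (0-1) changes either kernel by at most $(v^2\tau/8)^{1/2}\le1/8$ in total variation. After this deletion $X$ and $\xi$ evolve independently. So $A_3$ gives

$$\|P^\epsilon(Y_0,\cdot)-P^\epsilon(Y_0',\cdot)\|\le3/4 .$$

The same two tools show that $e=\|P^0(Y_0',\cdot)-P^1(Y_0',\cdot)\|$ satisfies $Ee^2\le\tau G/8$. Here the relative entropy is computed under the dynamics labelled $\epsilon'$.

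We can thus couple the two copies so that $Y_\tau=Y_\tau'$ with conditional probability at least $1/4-e$. Applying (2-2) to both copies,

$$\tfrac14E\Delta^2\le\tfrac12\tau G+E\,e\Delta^2\le\tfrac12\tau G+\tfrac18E\Delta^2+2Ee^2 .$$

Hence $E\Delta^2\le6\tau G$, that is, $E\operatorname{Var}(\pi_0\mid X_0)\le3\tau G$.

Since the two densities agree, $P(\epsilon=1\mid X_0)=1/2$. Consequently $(\tilde m-m)(X_0)=4\operatorname{Cov}(\eta_0,\pi_0\mid X_0)$, and

$$\int|\tilde m-m|^2p\le16v^2\cdot3\tau G\le\tfrac{48}{50}G .$$

Together with (2-1), this forces $G=0$. #

**Corollary 2-1** (the correspondence on the line)

Under the same assumptions with $d=1$, the map $V'\mapsto p_V$, $V\in\mathcal V$, is a bijection onto the set of densities $p$ such that $-\log p\in\mathcal V$. #

**Proof**

Since $|m|\le v$, (1-1) shows that $-\log p_V\in\mathcal V$. Conversely, given $p$, take $V=-\log p+\Theta$, where $\Theta$ is $v$-Lipschitz and $\Theta(0)=0$. These functions $\Theta$ form a compact convex set, which $\Theta\mapsto\int_0^{\cdot}m$ maps continuously into itself. At a fixed point, (1-1) gives $p_V=p$. #

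A similar fixed point argument for a prescribed marginal appears in [Lelièvre, Maurin and Monmarché 2022].

## 3) A trap with two exits

From now on we assume $A_4$. Let $\ell\ge1$ and $M>0$, and put $a_1=\ell$, $a_2=\ell+1$, $b=\ell+2$. We picture a trap of capacity $M$ at the origin, with thin barriers of strengths $e^{\pm\theta_k}$ at the points $\pm a_k$. Define

$$Z_\to(z)=\sum_{k=1}^2e^{\theta_k-za_k},\qquad Z_\leftarrow(z)=\sum_{k=1}^2e^{-\theta_k+za_k},$$

$$\lambda_\to=\frac1{MZ_\to},\qquad\lambda_\leftarrow=\frac1{MZ_\leftarrow},\qquad\lambda=\lambda_\to+\lambda_\leftarrow .$$

The function $\lambda$ is bounded below by a positive constant.

Given a continuous path $\zeta$, a particle placed in the trap at time $0$ leaves to the right at rate $\lambda_\to(\zeta_t)$ and to the left at rate $\lambda_\leftarrow(\zeta_t)$. Let $P_\pm$ be its law when $\zeta=\pm R$, and let $z^*\in[-1,1]$ be the value of $\zeta$ at the exit time. Put

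$$T_+=P_+(\text{right}),\qquad T_-=P_-(\text{left}).$$

Particles of type $+$ enter from the left at rate $I_+$, and particles of type $-$ enter from the right at rate $I_-$. We require zero net current:

$$I_+T_+=I_-T_- . \tag{3-1}$$

This determines $I_\pm>0$ up to a common factor. The measure

$$e_\to(dz)=I_+P_+(z^*\in dz,\text{ right})+I_-P_-(z^*\in dz,\text{ right})$$

then has mass $I_-$. The measure $e_\leftarrow$, defined likewise, has mass $I_+$. For $0\le y\le b$ set

$$\begin{aligned}
w_\theta(y)&=I_-\sum_{a_k\le y}e^{\theta_k+a_k-y}+\sum_{a_k>y}e^{\theta_k}\int e^{-(a_k-y)z}e_\to(dz),\\
w_\theta(-y)&=I_+\sum_{a_k\le y}e^{-\theta_k+a_k-y}+\sum_{a_k>y}e^{-\theta_k}\int e^{(a_k-y)z}e_\leftarrow(dz).
\end{aligned} \tag{3-2}$$

The two formulas agree at $0$. We fix the common factor by $w_\theta(b)+w_\theta(-b)=1$. Then $w_\theta(y)$ is positive and jointly continuous.

The density on the barriers will be symmetric when both quantities

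$$D_k(\theta)=\log\frac{w_\theta(a_k)}{w_\theta(-a_k)}-2\theta_k,\qquad k=1,2,$$

vanish. Write $r=\theta_2-\theta_1$.

**Lemma 3-1** (change of sign)

One can choose $\ell$, $M$ and $0<\theta^-<\theta^+$, with $\theta^-$ as large as desired, so that on $Q=\{\theta^-\le\theta_1\le\theta^+,\ |r|\le2\}$:

(i) $\pm(D_1-D_2)>0$ when $r=\pm2$;

(ii) $D_2<0$ when $\theta_1=\theta^+$;

(iii) $D_2>0$ when $\theta_1=\theta^-$ and $D_1=D_2$. #

**Proof**

Let $\kappa_\to=I_-^{-1}\int e^{-z}e_\to(dz)$ and $\kappa_\leftarrow=I_+^{-1}\int e^{z}e_\leftarrow(dz)$. Both lie in $[e^{-1},e]$. From (3-1) and (3-2),

$$D_1=\log\frac{T_+}{T_-}+\log\frac{1+e^{r}\kappa_\to}{1+e^{-r}\kappa_\leftarrow},\qquad
D_2=\log\frac{T_+}{T_-}+\log\frac{1+e^{-r-1}}{1+e^{r-1}} . \tag{3-3}$$

This gives (i) for any choice of the parameters.

For (iii), let $\varepsilon$ be small and define $\ell,M,\theta^-$ by

$$\ell=\log^2\varepsilon,\qquad Me^{\theta^--\ell}=\varepsilon,\qquad Me^{-\theta^--\ell}=\varepsilon^{3/\gamma}.$$

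Then $\theta^-\to\infty$ as $\varepsilon\to0$. Take $\theta_1=\theta^-$. The estimates below are uniform in $|r|\le2$.

By ergodicity the spectral measure of $\eta$ is not concentrated at $0$. Hence $t^2/C\le1-R(t)\le Ct^\gamma$ for small $t$. In particular $\ell(1-R(t))\le1$ on $[0,\sqrt\varepsilon]$. On that interval, up to bounded factors,

$$\lambda_\to(R)\asymp\varepsilon^{-1},\quad\lambda_\leftarrow(R)\asymp e^{-2\ell}\varepsilon^{-3/\gamma},\qquad
\lambda_\leftarrow(-R)\asymp\varepsilon^{-3/\gamma},\quad\lambda_\to(-R)\asymp e^{-2\ell}\varepsilon^{-1}.$$

So, outside an event of probability $O(\varepsilon^3)$, each particle leaves before time $\sqrt\varepsilon$, on the side opposite to its entry. In particular $\log(T_+/T_-)=O(\varepsilon^3)$.

With probability bounded below, a particle of type $+$ leaves to the right between the times $\varepsilon$ and $\sqrt\varepsilon$. It then has $z^*\le1-\varepsilon^2/C$. For type $-$ we have $E_-(1+z^*)=O(\varepsilon^3)$. Therefore

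$$\kappa_\to\ge e^{-1}+\varepsilon^2/C,\qquad\kappa_\leftarrow\le e^{-1}+C\varepsilon^3 .$$

Regard $\kappa_\to,\kappa_\leftarrow$ as fixed numbers in (3-3). Then $D_1-D_2$ is an increasing function of $r$, with slope at most $4$, and is at least $\varepsilon^2/C$ at $r=0$. Thus $D_1=D_2$ forces $r\le-\varepsilon^2/C$. This gives $D_2\ge\varepsilon^2/C-O(\varepsilon^3)>0$.

Finally fix $\varepsilon$ and let $\theta_1\to\infty$. Then $T_+\to0$ and $T_-\to1$, so (ii) holds for large $\theta^+$. #

We fix $\ell$, $M$ and $Q$ as in this lemma.

## 4) Approximation of the trap by potentials

We use two large parameters, first $L$ and then $K$. The trap will occupy $[-a,a]$, where $a=b/L$. Two wells of stiffness $K$ will be placed at $\pm c$, where $c=a+L$.

Let $\phi_L$ be a smooth even probability density supported in $[-1/L,1/L]$. Let $\chi$ be a smooth non-decreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define the even function

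$$V_0(x)=\log\frac{1+L\sum_{k,\pm}\phi_L(Lx\pm a_k)}{1+LM\phi_L(Lx)}+\chi\big(K(|x|-a)\big)\,\frac K2\big((|x|-c)^2-L^2\big).$$

Given constants $B$ and $\Lambda$, let $\mathcal C$ be the set of odd locally Lipschitz functions $\Theta$ such that

$$|\Theta'|\le BL\ \text{ on }[-a,a],\qquad|\Theta(c)|\le B,\qquad|\Theta'(x)|\le\Lambda\sqrt K(1+|x|)\ \text{ on }\mathbb R. \tag{4-1}$$

This set is convex, and compact for locally uniform convergence. Fix smooth odd functions $\chi_1,\chi_2$, supported in $(-b,b)$, with $\chi_k(a_j)=\delta_{jk}$. For $(\Theta,\theta)\in\mathcal C\times Q$ put

$$V(x)=V_0(x)+\Theta(x)+\sum_k\big(\theta_k-\Theta(a_k/L)\big)\chi_k(Lx). \tag{4-2}$$

For each large $K$, these potentials satisfy $A_1$ with a common constant.

Put $\Sigma=\int e^{-V}$, $u=\Sigma e^V\rho$, $j=-\Sigma\,\partial_tF$ and $w=\Sigma e^Vp$. By (1-1), $w'=mw$ and

$$\partial_yu-\zeta u=-\nu j,\qquad\mu\,\partial_tu=-\partial_yj . \tag{4-3}$$

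We use this system in two sets of variables:

- *outer*: $y=x$, $\zeta=\eta$, $\nu=e^V$, $\mu=e^{-V}$;
- *inner*: $y=Lx$, $\zeta=\eta/L$, $\nu=e^V/L$, $\mu=e^{-V}/L$.

We also write $\nu$ and $\mu$ for the measures with these densities.

Since $\zeta$ is unbounded, we need weights which dominate it and vary slowly in time. Let $\beta=\gamma/3$, let $N(\zeta)$ be the $C^\beta[0,1]$ norm, and for $k\ge1$ put

$$\Gamma_k(\zeta)=\sup_{s\in\mathbb R}\big(e^{kN(S_s\zeta)}-|s|/k\big).$$

Then $\Gamma_k\ge e^{kN}$ and $\Gamma_k^2\le\Gamma_{2k}$, and $t\mapsto\Gamma_k(S_t\zeta)$ is $(1/k)$-Lipschitz. Fernique's theorem and a union bound over unit intervals show that $\Gamma_k(\eta)$ has all moments. The same holds for $\Gamma_k(\pm R+\eta/L)$, uniformly in $L\ge1$.

Let $\mathcal A$ be the algebra of functionals $\Psi$ such that

$$\Psi(S_t\zeta)-\Psi(\zeta)=\int_0^t\dot\Psi(S_s\zeta)\,ds,\qquad|\Psi|+|\dot\Psi|\le C\Gamma_k$$

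for some $\dot\Psi$, $C$ and $k$. Define

$$U_y(\Psi)=E\,\Psi(\zeta)u(0,y),\qquad J_y(\Psi)=\Sigma\,E\,\dot\Psi(\zeta)F(0,y).$$

The first definition makes sense whenever $|\Psi|\le C\Gamma_k$, and $w(y)=U_y(1)$. By stationarity, (4-3) gives

$$\partial_yU_y(\Psi)=U_y(\zeta_0\Psi)-\nu J_y(\Psi),\qquad\partial_yJ_y(\Psi)=\mu\,U_y(\dot\Psi),\qquad J_y(1)=0. \tag{4-4}$$

Two consequences will be used on bounded intervals $I$ where each $U_y(\Gamma_k)$ is bounded.

First, suppose that $\nu(I)$ is bounded below and $\mu(I)$ is bounded above. Then $J_y(\Psi)$ is bounded on $I$, in proportion to the constant $C$ of $\Psi$. Indeed, the first equation bounds its $\nu$-average and the second bounds its oscillation.

Second, let $h=\delta^{-1}\int_0^\delta\zeta_s\,ds$ with $0<\delta\le1$. Then $h\in\mathcal A$ and $|h-\zeta_0|\le\delta^\beta N$. Hence

$$U_{y'}(\Psi e^{-hy'})-U_y(\Psi e^{-hy})=-\int_y^{y'}J_z(\Psi e^{-hz})\,\nu(dz)+O(\delta^\beta). \tag{4-5}$$

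The constant in the remainder involves the bound on $\Psi$, but not the bound on $\dot\Psi$.

**Lemma 4-1** (weighted maximum principle)

Let $I=[y_1,y_2]$, and put

$$G(x,y)=\frac{\nu[y_1,x\wedge y]\ \nu[x\vee y,y_2]}{\nu(I)},\qquad T=\sup_{x\in I}\int_IG(x,y)\,\mu(dy).$$

If $k\ge\max(1,2|I|,4T)$, then

$$\sup_{y\in I}U_y(\Gamma_k)\le2U_{y_1}(\Gamma_k^2)+2U_{y_2}(\Gamma_k^2).\qquad\#$$

**Proof**

Fix $x$ inside $I$, and let $\omega=k^{-1}\log\Gamma_k\ge|\zeta_0|$. Let $\psi$ be the function $G(x,\cdot)$ formed with $e^{\omega|y-x|}\nu(y)$ in place of $\nu$, extended by zero outside $I$. Then $\psi'/\nu$ equals $Ae^{\omega|y-x|}$ to the left of $x$ and $-(1-A)e^{\omega|y-x|}$ to the right, for some $A\in[0,1]$. Hence

$$(\psi'/\nu)'+\zeta_0\psi'/\nu\le-\delta_x+e^{\omega|I|}(\delta_{y_1}+\delta_{y_2}).$$

Also $\psi\le e^{2\omega|I|}G(x,\cdot)\le\Gamma_kG(x,\cdot)$ and $|\partial_\omega\psi|\le2|I|\psi$. The time derivative of $\Gamma_k\psi$ is therefore bounded in absolute value by $(2/k)\Gamma_kG(x,\cdot)$.

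The expectation of $\int\Gamma_k\psi\,u\,d\mu$ is constant in time. Differentiating it by (4-3) gives

$$U_x(\Gamma_k)\le U_{y_1}(\Gamma_k^2)+U_{y_2}(\Gamma_k^2)+\frac{2T}k\sup_{y\in I}U_y(\Gamma_k).$$

The supremum is finite by (1-2), and can be absorbed. #

To avoid repeated extraction of subsequences, limits below are taken along a free ultrafilter.

**Lemma 4-2** (limit of stiff wells)

Fix $L,B,\Lambda$. Let $K\to\infty$ along a sequence, with arbitrary $(\Theta,\theta)\in\mathcal C\times Q$. There are constants $\alpha_\pm\ge0$, not both zero, such that in the outer variables

$$w(\mp c)\to\alpha_\pm,\qquad U_{\mp a}(\Psi)\to\alpha_\pm E\big[\Psi(\eta)e^{\pm L\eta_0}\big],\quad\Psi\in\mathcal A .$$

Moreover $p(c)\ge C^{-1}\sqrt K\,w(c)$. #

**Proof**

Constants here do not depend on $K$. We treat the left well. If $x'\le-a$ and $x$ lies between $-c$ and $x'$, then (4-1) gives

$$V(x')-V(x)\ge K(x'-x)^2/8-C. \tag{4-6}$$

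Within distance $K^{-1/2}$ of $\pm c$ we have $V=-KL^2/2+O(1)$, and on $[-a,a]$ we have $V=O(1)$. Hence $\Sigma\asymp K^{-1/2}e^{KL^2/2}$, which gives the last assertion. Each of the windows $[-c-K^{-1/2},-c]$ and $[c,c+K^{-1/2}]$ has $\mu$-mass comparable to $\Sigma$.

Apply Lemma 4-1 with $y_1,y_2$ in these windows. For $y\le0$ we have $G(x,y)\le\nu[y_1,y]$, and symmetrically for $y\ge0$. So $T$ is bounded, by (4-6). Average over $y_1,y_2$ with respect to $\mu$, and use the pathwise identity $\int u\,d\mu=\Sigma$. We obtain

$$\sup_{|x|\le c}U_x(\Gamma_k)\le C_k .$$

It follows that $J_{-a}(\Psi)$ is bounded and that $P(|X_0|\le a)\to0$.

Next, $p_\Psi(x)=E\Psi\rho(0,x)$ satisfies

$$p_\Psi'+V'p_\Psi=E\,\eta_0\Psi\rho(0,x)-E\,\dot\Psi F(0,x).$$

The $L^1(-\infty,-a)$ norm of the right side is at most $E|\eta_0\Psi|+E|\dot\Psi X_0|$. This is bounded, because Itô's formula for $(|x|-c-1)_+^2$ gives $EX_0^2\le C$. Solve the equation starting from $-c$, and integrate over $(-\infty,-a)$. By (4-6),

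$$E\,\Psi F(0,-a)=\frac{\mu(-\infty,-a)}{\Sigma}\,U_{-c}(\Psi)+O(K^{-1/2}).$$

The fraction is bounded below. Thus $U_{-c}(\Psi)\to E[\Psi\alpha_+]$, where $\alpha_+$ is the weak-* limit in $L^\infty$ of $\Sigma F(0,-a)/\mu(-\infty,-a)$.

Since $E\dot\Psi F(0,-a)=J_{-a}(\Psi)/\Sigma\to0$, we have $E[\dot\Psi\alpha_+]=0$. Taking $\Psi=\int_0^t\Phi\circ S_s\,ds$ with $\Phi$ bounded shows that $\alpha_+$ is shift invariant. By ergodicity it is constant. The same argument gives $\alpha_-$. The two constants cannot both vanish, since $P(|X_0|>a)\to1$.

Finally use (4-5) between $-c$ and $-a$. By (4-4) and (4-6), its integral term is at most

$$C_\delta\int_{-c}^{-a}\big(1+\mu[x,-a]\big)\,\nu(dx)=O(K^{-1/2}).$$

Replacing $\Psi$ by $\Psi e^{-ha}$, we get $\lim U_{-a}(\Psi)=\alpha_+E[\Psi e^{Lh}]+O(\delta^\beta)$. Let $\delta\to0$. #

With $w$ written in the variable $x$, put

$$\hat D_k(\Theta,\theta)=\log\frac{w(a_k/L)}{w(-a_k/L)}-2\theta_k .$$

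**Lemma 4-3** (convergence to the trap)

There is a constant $B_0$, depending only on $\ell,M,Q$ and the law of $\eta$, with the following property. Let $B$, a function $\Lambda=\Lambda(L)$, and $\varepsilon>0$ be given. For all large $L$, and then all large $K$, every $(\Theta,\theta)\in\mathcal C\times Q$ satisfies

$$|\hat D_k-D_k(\theta)|<\varepsilon,\qquad\sup_{[-a,a]}|m|<B_0L,\qquad\Big|\log\frac{w(c)}{w(-c)}\Big|<B_0,\qquad p(c)>1. \tag{4-7}$$

\#

**Proof**

Take any $L_n\to\infty$ and, for each $n$, any sequence of triples $(K,\Theta,\theta)$ with $K\to\infty$. We pass to the limit first in $K$ and then in $n$. It suffices to obtain (4-7) in every such iterated limit, with a common $B_0$. We work in the inner variables, and write $\theta$ also for its limit.

*Boundary values.* By (4-1) and (4-2), on $[-b,b]$,

$$\nu\to\sum_{k,\pm}e^{\pm\theta_k}\delta_{\pm a_k},\qquad\mu\to M\delta_0 . \tag{4-8}$$

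Let $\alpha^n_\pm$ be the constants of Lemma 4-2. Divide $u,j,w$, and hence $U,J$, by $(\alpha^n_++\alpha^n_-)e^{L_n^2/2}$. Let $\alpha_\pm$ now denote the limit of $\alpha_\pm^n/(\alpha^n_++\alpha^n_-)$. The Cameron–Martin formula gives

$$E\big[\Psi(\eta/L)e^{\pm L\eta_0-L^2/2}\big]=E\,\Psi(\pm R+\eta/L).$$

Hence $U_{\pm b}(\Gamma_k^2)$ is bounded in the limit. Also, for $\Psi\in\mathcal A$ continuous under locally uniform convergence,

$$U_{\mp b}(\Psi)\to\alpha_\pm\Psi(\pm R). \tag{4-9}$$

Apply Lemma 4-1 on $I=[-b,b]$, where $T\le\nu(I)\mu(I)$. It bounds the limit of $\sup_IU_y(\Gamma_k)$. By (4-8), this bound does not depend on $B$ or $\Lambda$. Thus $J_y(\Psi)$ is bounded. Since $\partial_yw=U_y(\zeta_0)$, the functions $w$ have a Lipschitz bound $C_0$ which does not depend on $B$ or $\Lambda$ either.

*Currents.* From now on $U,J,w$ denote the limits. By (4-4) and (4-8), $J_y$ equals a functional $J^\to$ for all $y>0$, and a functional $J^\leftarrow$ for all $y<0$. Away from $0$, the integrand of (4-5) is asymptotically equicontinuous in $z$. So for $0\le y<b$ different from $a_1,a_2$,

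$$U_b(\Psi e^{-hb})-U_y(\Psi e^{-hy})=-J^\to\Big(\Psi\sum_{a_k>y}e^{\theta_k-ha_k}\Big)+O(\delta^\beta). \tag{4-10}$$

Take $y=0$, replace $\Psi$ by $\Psi/Z_\to(h)$, and let $\delta\to0$. Do the same on the left. For continuous $\Psi\in\mathcal A$, (4-9) gives

$$J^\to(\Psi)=U_0\Big(\frac{\Psi}{Z_\to(\zeta_0)}\Big)-I_-\Psi(-R),\qquad
J^\leftarrow(\Psi)=I_+\Psi(R)-U_0\Big(\frac{\Psi}{Z_\leftarrow(\zeta_0)}\Big), \tag{4-11}$$

where $I_+=\alpha_+e^b/Z_\leftarrow(1)$ and $I_-=\alpha_-e^b/Z_\to(-1)$.

*Balance in the trap.* Let $\varphi(z)=e^{-sz}$ with $0\le s\le a_2$. Then $\varphi\lambda_\to/\lambda$ is bounded. Therefore

$$\Psi_\varphi(\zeta)=\int_0^\infty(\varphi\lambda_\to)(\zeta_t)\exp\Big(-\int_0^t\lambda(\zeta_{t'})\,dt'\Big)dt$$

is bounded and continuous. It belongs to $\mathcal A$, with $\dot\Psi_\varphi=\lambda(\zeta_0)\Psi_\varphi-(\varphi\lambda_\to)(\zeta_0)$.

Before the limit, $y\mapsto U_y(\dot\Psi_\varphi)$ is asymptotically equicontinuous near $0$. To see this, replace $\zeta_0$ by $h$, at cost $O(\delta^\beta)$, and use the first equation of (4-4), noting that $\nu\to0$ near $0$. The second equation of (4-4) then gives

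$$J^\to(\Psi_\varphi)-J^\leftarrow(\Psi_\varphi)=M\,U_0(\dot\Psi_\varphi).$$

Inserting (4-11), we find

$$U_0\big((\varphi/Z_\to)(\zeta_0)\big)=I_+\Psi_\varphi(R)+I_-\Psi_\varphi(-R)=\int\varphi\,de_\to . \tag{4-12}$$

For $\varphi=1$, the identity $J^\to(1)=0$ reads $I_+T_++I_-(1-T_-)=I_-$. This is (3-1).

*The density.* In (4-10) take $\Psi=e^{hy}$, use (4-11), let $\delta\to0$, and apply (4-12). This gives

$$w(y)=\alpha_-e^{b-y}+\sum_{a_k>y}e^{\theta_k}\Big(\int e^{-(a_k-y)z}e_\to(dz)-I_-e^{a_k-y}\Big).$$

Since $\alpha_-e^b=I_-\sum_ke^{\theta_k+a_k}$, this is the first line of (3-2). The second line follows by reflection. As $\alpha_++\alpha_-=1$, we conclude that $w=w_\theta$ and $\alpha_\pm=w_\theta(\mp b)>0$.

The convergence is uniform, by the Lipschitz bound, and $w_\theta$ is bounded below on $Q\times[-b,b]$. Since $m/L=\partial_y\log w$ and $w(c)/w(-c)\to\alpha_-/\alpha_+$, the first three inequalities of (4-7) follow. The constant $B_0$ depends only on $C_0$ and on that lower bound. The last inequality follows from $\alpha_->0$ and Lemma 4-2. #

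## 5) Non-identification under a Gaussian disturbance

Take $B=B_0$. It remains to control $m$ on the whole line.

**Lemma 5-1** (growth of the conditional mean)

For each $L$ there is $\Lambda(L)$ such that the following holds for all large $K$. If $(\Theta,\theta)\in\mathcal C\times Q$ and $p(c)\ge1$, then $|m(x)|\le\Lambda\sqrt K(1+|x|)$ for all $x$. #

**Proof**

Whatever $\Lambda$ is, for large $K$ we have $|V'(x)|\le C_LK(1+|x|)$, where $C_L$ does not depend on $\Lambda$. By (1-2), the $L^2$ norm of $\rho(0,x)$ satisfies a bound of the same form. Splitting according to whether $|\eta_0|\le s$, we get

$$|m(x)|\le s+C_LK(1+|x|)\,e^{-s^2/8}/p(x).$$

Put $H(x)=K(1+x^2)+\log_+(1/p(x))$ and take $s=\sqrt{8H}$. For large $K$ this gives $|m|\le4\sqrt H$. By (1-1),

$$|H'|\le2K|x|+|V'|+|m|\le C_L\sqrt{KH}.$$

Since $H(c)=K(1+c^2)$, integration gives $\sqrt{H(x)}\le C_L\sqrt K(1+|x|)$. Take $\Lambda=4C_L$. #

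**Theorem 5-1** (two drifts with the same stationary density)

Assume $A_4$, and let $\sigma>0$ and $A>0$ be arbitrary. There is a $C^\infty$ potential $V\in\mathcal V$ such that $p_V$ is even and $V(x_0)-V(-x_0)>A$ for some $x_0$.

Consequently, $V$ and $\tilde V(x)=V(-x)$ have different drifts and the same stationary density. #

**Proof**

Use the coordinates $(\theta_1,r)$, in which $Q$ is a rectangle. Put

$$f=D_1-D_2,\qquad g=D_2+n_0(\theta^+-\theta_1)|f| .$$

By Lemma 3-1 and compactness, for large $n_0$ we have

$$g>0\ \text{ on }\theta_1=\theta^-,\qquad g<0\ \text{ on }\theta_1=\theta^+,\qquad\pm f>0\ \text{ on }r=\pm2. \tag{5-1}$$

Define $\hat f,\hat g$ in the same way from $\hat D_1,\hat D_2$. Take $\Lambda(L)$ from Lemma 5-1. Choose $\varepsilon$, then $L$, then $K$, so that Lemmas 4-3 and 5-1 apply and $\hat f,\hat g$ satisfy (5-1) for all $\Theta\in\mathcal C$.

To $(\Theta,\theta)$ associate the odd function

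$$\Theta^*(x)=\tfrac12\log\frac{w(x)}{w(-x)},$$

and the point $\theta^*$ obtained by projecting $(\theta_1+\hat g,\ r-\hat f)$ onto $Q$. The derivative of $\Theta^*$ is $\frac12(m(x)+m(-x))$. So $\Theta^*\in\mathcal C$, by (4-7) and Lemma 5-1.

The map $(\Theta,\theta)\mapsto(\Theta^*,\theta^*)$ is continuous by Lemma 1-1(c). By the Schauder–Tychonoff theorem it has a fixed point. As in the Poincaré–Miranda theorem, the signs (5-1) prevent $\theta$ from lying on the boundary of $Q$. Hence $\hat f=\hat g=0$, that is, $\hat D_1=\hat D_2=0$.

Since $\Theta=\Theta^*$, this says that $\theta_k=\Theta(a_k/L)$. The sum in (4-2) vanishes, and $V=V_0+\Theta$. Therefore

$$\frac{p(x)}{p(-x)}=\frac{w(x)}{w(-x)}\,e^{-2\Theta(x)}=1\qquad\text{for all }x .$$

At $x_0=a_1/L$ we have $V(x_0)-V(-x_0)=2\theta_1\ge2\theta^-$, which can be made as large as desired.

The relation $\Theta'(x)=\frac12(m(x)+m(-x))$ and Lemma 1-1(b) show that $V$ is locally $C^{k+1,1/2}$ whenever it is locally $C^{k,1/2}$. So $V$ is smooth.

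Finally, $-\eta$ has the same law as $\eta$. Hence $p_{\tilde V}(x)=p_V(-x)=p_V(x)$. #

**Remark 5-1**

Independent samples from the stationary law have the same distribution under $V$ and $\tilde V$. Likewise, a drift estimate whose limit depends only on the stationary density cannot be consistent for both. In particular, no correction of the formula of [Banon 1976] as a functional of $p$ is valid for all $V\in\mathcal V$, even if it is nonlocal and uses the exact law of $\eta$. Adding independent coordinates extends the example to every dimension. #

**Corollary 5-1** (necessity of a smallness condition)

Theorem 2-1 becomes false, already for $d=1$, if the bound on $v^2\tau/\sigma^2$ is removed. #

**Proof**

Let $\eta$ be the stationary Ornstein–Uhlenbeck process, and fix $L,K$ as in the preceding proof. Let $\eta^v$ be the stationary Ornstein–Uhlenbeck process reflected at $\pm v$. It is symmetric in law and satisfies $A_3$ for some $\tau$.

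As $v\to\infty$, $\eta^v$ converges in law to $\eta$. By comparison, the process $|\eta^v|$ is stochastically dominated by $|\eta|$. Hence Lemma 5-1 holds for $\eta^v$ with the same constants. By Lemma 1-1(c) and the compactness of $\mathcal C\times Q$, the strict inequalities (4-7) persist for large $v$. The fixed point argument then applies unchanged. #

## 6) Conclusion

Table 6-1 collects the results. Bounded and Gaussian disturbances behave differently even when both are weak, because a long steep slope can select arbitrarily large values of a Gaussian disturbance.

Table 6-1 (Summary of the results for $V\in\mathcal V$ and $\sigma>0$)

| Section | Disturbance | Result |
|---|---|---|
| 2 | $A_3$, $v^2\tau\le\sigma^2/100$, any $d$ | $p_V$ determines $\nabla V$ (Th. 2-1) |
| 2 | the same, $d=1$ | each density with $-\log p\in\mathcal V$ comes from exactly one drift (Cor. 2-1) |
| 5 | every disturbance satisfying $A_4$ | two smooth drifts share a density (Th. 5-1) |
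| 5 | some disturbances satisfying $A_3$ | two smooth drifts share a density (Cor. 5-1) |

All the proofs use the white component, and we claim nothing for purely coloured or fractional noise. The drifts of Theorem 5-1 are smooth and of linear growth, but we have not shown that they are globally Lipschitz. Their wells are very stiff, and the trap has very small stationary probability. We do not know how mild a counterexample can be, nor the best constant in Theorem 2-1.
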